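# The machine precision threshold of linear algorithms for band-limited interpolation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The smallest worst-case roundoff error of band-limited interpolation between a uniform grid of $N$ points and a perturbed grid is determined up to constant factors. We consider all linear algorithms without branching, and let every coefficient carry a complex relative error of size at most $u$, with $u\log^2N$ small. Suppose the points are displaced by at most 20% of the spacing, and by at least a fixed fraction of it in the mean square. Then the optimal 2-norm error of both the forward and the inverse interpolation is of order $u\log\log N$. The lower bound holds whatever the cost. After precomputation, the upper bound is attained in $O(N\log u^{-1})$ operations for the forward problem and $O(N\log^2u^{-1})$ for the inverse.

## 1 Introduction

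Fourier analysis of non-uniformly sampled data is usually reduced to an FFT and an interpolation between two grids. Dutt & Rokhlin [1] showed that the interpolation can be done with the Fast Multipole Method (FMM). Its truncation error can be made as small as desired, so the accuracy is ultimately limited by roundoff.

Gumerov & Duraiswami [2] measured this limit and called it the machine precision error, $\epsilon_{th}(N)$. They observed that it grows with $N$, and that it is about the same for the FMM and for direct summation. From its growth they concluded that interpolation to machine precision costs $O(N)$. One would like to know how much of this threshold belongs to the problem, and whether the cost stays linear when the rest is removed.

The available analyses concern particular algorithms. The FFT has an error bound $O(u\log N)$ [3, Ch. 24], and backward errors logarithmic in $N$ were established for a stabilized FMM by Ou, Michelle & Xia [4]. The closest lower bounds known to us are Ailon's tradeoffs between speed and precision for the Fourier transform [5]. They use matrix entropy, which is only $O(N)$ for interpolation to the midpoints of the grid. For interpolation, in the error model used below, we know of no earlier algorithm with relative 2-norm error $o(u\log N)$, and of no general lower bound on this error that grows with $N$.

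Here we show that for perturbed grids the threshold is of order $u\log\log N$. Our algorithm arranges the $\log N$ scales of the FMM in a binary tree, and computes averages with expander graphs. Our lower bound shows that an accurate algorithm must almost commute with a certain nonlinear map, while interpolation does not. Such maps come from Banach space theory [6, 7]. Kalton's twisted Hilbert space for which the vector-valued Hilbert transform is unbounded [8] is a qualitative precursor of this last step.

## 2 Formulation & Solution

Let $f(x)=\sum_{\nu=0}^{N-1}c_\nu e^{i\nu x}$ have samples $f_k$ at $x_k=2\pi k/N$, and values $g_j$ at $M$ targets $y_j$. As in [2], there are two problems: i) find $g=Kf$; ii) for $M=N$ and distinct targets, find $f=K^{-1}g$. For $y_j\ne x_k$,

$$K_{jk}=\frac{s_j}{N}\Big(1+i\cot\frac{y_j-x_k}{2}\Big),\qquad s_j=\frac{1-e^{iNy_j}}{2}.\tag{1}$$

We measure the displacement of the targets from the grid by

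$$\eta=\Big(\frac1N\sum_j|s_j|^2\Big)^{1/2}=\Big(\frac1N\sum_j\sin^2\frac{Ny_j}{2}\Big)^{1/2}.$$

Unmarked norms are Euclidean or spectral. The letters $c,C$ denote positive absolute constants, which may change from line to line.

**Algorithms:** A *linear algorithm* is a finite sequence of assignments

$$z_v=\sum_{e:\,v(e)=v}w_e\,z_{t(e)}.\tag{2}$$

Each operand $z_{t(e)}$ is an input or an earlier result, and the outputs are among the results. The complex weights $w_e$ are precomputed. They may depend on the targets and on $u$, but not on the data. The *cost* is the number of terms $e$. The algorithm is *binary* if each assignment has at most two terms.

**Roundoff:** Let $A(\delta)$ be the matrix computed when each $w_e$ is replaced by $w_e(1+\delta_e)$. The *error* of the algorithm for a matrix $B$ is

$$\epsilon=\max\{\|A(\delta)-B\|:\ \delta_e\in\mathbb C,\ |\delta_e|\le u\}.\tag{3}$$

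This includes the truncation error. The *threshold* $\epsilon_{th}(B)$ is the infimum of $\epsilon$ over all linear algorithms.

For a product of matrices $A_i$, (3) is the usual componentwise model $|\Delta A_i|\le u|A_i|$. A binary algorithm run in complex floating point, with correctly rounded weights and without overflow or underflow, obeys the model with $u$ a small multiple of the unit roundoff [3, Lemma 3.5]. So our upper bounds apply to ordinary arithmetic. Our lower bounds are statements about (3), where the operands of a sum are perturbed separately, as in arithmetic without a guard digit. They do not apply to methods that rely on certain machine operations being exact, such as double-length arithmetic [9].

**Theorem 1.** *Let $N\ge3$, $m=\lceil\log_2\ln N\rceil$ and $0<u\le1/m$. For any targets,*

$$\epsilon_{th}(K)\ge\frac{\eta\,m\,u}{40}.$$

*If $M=N$ and the targets are distinct, then $\epsilon_{th}(K^{-1})\ge \eta\,m\,u/(40\|K\|)$.*

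**Theorem 2.** *Let $N=2^L\ge64$ and $0<u\le c/\log^2N$. There are binary algorithms with the following properties.*

*(a) For any targets, $K$ is applied with cost $O((N+M)\log u^{-1})$ and error at most $Cu\|K\|\log\log N$.*

*(b) If $M=N$ and $y_j=x_j+2\pi\theta_j/N$ with $|\theta_j|\le1/5$, then $\|K\|\le2$, and $K^{-1}$ is applied with cost $O(N\log^2u^{-1})$ and error at most $Cu\log\log N$.*

*(c) For any targets, $K$ is applied with the cost in (a) and with error at most $Cu\log N$ when (3) is measured in the maximum norm.*

Thus in case (b), if $\eta$ is bounded below, both thresholds are $\Theta(u\log\log N)$. The inverse transform was tested in [2] on perturbations of 10%. For independent uniform $\theta_j\in[-0.1,0.1]$ the expectation of $\eta^2$ is $0.032\ldots$, so by Hoeffding's inequality $\eta\ge1/6$ with probability at least $1-e^{-cN}$.

We prove Theorem 2 in this section and Theorem 1 in the next.

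### 2.1 Kernel Splitting

Put $p=\lceil\log_2u^{-1}\rceil$. Fix a smooth even function with values in $[0,1]$, equal to 1 on $[-5/8,5/8]$ and to 0 outside $[-7/8,7/8]$. Following a standard construction [10, §§1.3–1.4], convolve it $p$ times with the uniform density on $[-1/(8p),1/(8p)]$. The result $\varphi$ has values in $[0,1]$, equals 1 for $|t|\le1/2$, and vanishes for $|t|\ge1$.

Let $\tau(t)=\varphi(8t)$ for $t\ge0$ and $\tau(t)=-\varphi(8t)$ for $t<0$. Define

$$\chi(t)=\operatorname{sgn}(t)\,[\varphi(t)-\varphi(2t)],\qquad \omega(t)=\mathbf 1_{[0,1)}(t)-\tfrac12\tau(t)+\tfrac12\tau(t-1).$$

Both are smooth, since $\chi=0$ near 0 and $\omega=1/2$ near 0 and 1. Each $\psi\in\{\varphi,\chi,\omega\}$ is supported in $[-2,2]$ and satisfies

$$|\psi|+|\psi^{(4)}|\le C,\qquad |\psi^{(p+4)}|\le C(64p)^p.\tag{4}$$

The second bound follows by placing one derivative on each uniform density.

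Write $\varphi_l(\nu)=\varphi(\nu/2^l)$ and $\chi_l(\nu)=\chi(\nu/2^l)$, and set $\ell=L-3$. For integers $0\le a<b$, let $T_{[a,b]}$ be the Fourier multiplier $\operatorname{sgn}(\nu)[\varphi_b(\nu)-\varphi_a(\nu)]$. Its modulus is at most 1.

Extend $c_\nu$ periodically and write $f(y)=\sum_{\nu\in\mathbb Z}\mathbf 1_{[0,1)}(\nu/N)c_\nu e^{i\nu y}$. The definition of $\omega$ then gives

$$g_j=\sum_{\nu\in\mathbb Z}\omega(\nu/N)\,c_\nu e^{i\nu y_j}+s_j\big[c_0+(T_{[0,\ell]}f)(y_j)\big].\tag{5}$$

In the last term the multiplier acts on the periodic coefficients $c_\nu$, and produces a trigonometric polynomial with frequencies $|\nu|<N/8$.

### 2.2 Mean Values

For $z\in\mathbb C^n$ let $\|z\|_{av}=\|z\|/\sqrt n$. Pairwise summation would lose a factor $\log n$, so we first need a better way to average. We combine the familiar second pass over the residuals with mixing by expanders. The use of such graphs is in the spirit of Kalton & Roberts [11].

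**Lemma 1.** *For $n\le N$, the mean $\mu$ of $z\in\mathbb C^n$ can be computed by a binary algorithm with cost $O(n)$ and error at most $Cu\|z\|_{av}$.*

*Proof.* After padding with zeros and rescaling we may take $n=4^r$. For each $i$ there is an 8-regular multigraph on $4^i$ vertices whose random walk has norm at most $5\sqrt2/8$ on vectors of mean zero [12, Theorem 8.2]. Apply six steps of this walk, and then average in groups of four. The resulting matrix $W$ is nonnegative and has $O(1)$ entries per row. It preserves constants and means. In $\|\cdot\|_{av}$ it has norm 1, and norm at most $1/2$ on vectors of mean zero. Its computed version is $W+E$ with $|E|\le CuW$ entrywise, so $E$ has norm at most $Cu$.

Apply $r$ such reductions, at total cost $O(n)$, to get $z=z^{(0)},z^{(1)},\dots,z^{(r)}\in\mathbb C$. All of these have norm at most $(1+Cu)^r\|z\|_{av}\le2\|z\|_{av}$. Separating the exact product from the propagated errors gives

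$$\|z^{(i)}\|_{av}\le|\mu|+(2^{-i}+Cur)\|z\|_{av}.$$

The step from $i$ to $i+1$ changes the mean by at most $Cu\|z^{(i)}\|_{av}$. Since $ur^2\le C$, summation yields

$$|z^{(r)}-\mu|\le Cu\,(r|\mu|+\|z\|_{av}).\tag{6}$$

Now subtract $z^{(r)}$ from each entry of $z$, with error $O(u)\|z\|_{av}$. The residual has norm $O(\|z\|_{av})$ and mean $O(ur)\|z\|_{av}$. By (6), a second pass finds its mean with error $Cu(ur^2+1)\|z\|_{av}\le Cu\|z\|_{av}$. Adding $z^{(r)}$ back completes the computation. ∎

### 2.3 Truncation Errors

Let $\beta\le n\le N$ be powers of two. For data $z$ on the uniform grid of $n$ points, and $\psi\in\{\varphi,\chi,\omega\}$, put

$$S_{\psi,\beta}z(y)=\frac1n\sum_{k=0}^{n-1}G\Big(y-\frac{2\pi k}{n}\Big)z_k,\qquad G(x)=\sum_{\nu\in\mathbb Z}\psi(\nu/\beta)e^{i\nu x}.$$

Divide the circle into $\beta$ equal half-open arcs $I$, starting at 0, and define

$$d_I=1+\beta\operatorname{dist}(y,I),\qquad \mathcal M(y)=\sum_Id_I^{-2}\,\|z|_I\|_{av}.$$

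**Lemma 2.** *We have $|S_{\psi,\beta}z(y)|\le C\mathcal M(y)$. A binary algorithm computes this value with cost $O(pn/\beta)$ and error at most $Cu\mathcal M(y)$.*

*Proof.* By (4), $|\hat\psi(t)|\le C(1+|t|)^{-4}$. For $|t|\ge128p$ the same bound holds with an extra factor $2^{-p}\le u$. Poisson summation gives $|G(y-x)|\le C\beta d_I^{-4}$ for $x\in I$, with the extra factor $u$ when $d_I>1+128p$.

The contribution of $I$ is the mean of $G(y-x)z(x)/\beta$ over its $n/\beta$ grid points. It is therefore at most $Cd_I^{-4}\|z|_I\|_{av}$. This proves the first claim, and shows that the arcs with $d_I>1+128p$ can be dropped.

Compute the other $O(p)$ means by Lemma 1, and add them in order of decreasing distance. The term from $I$ passes through $O(d_I)$ additions. As $pu\le C$, its total error is at most $Cud_I^{-3}\|z|_I\|_{av}$. ∎

If each arc contains at most $D$ evaluation points, Cauchy–Schwarz gives

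$$\sum_j\mathcal M(y_j)^2\le CD\beta\,\|z\|_{av}^2.\tag{7}$$

Also $\mathcal M(y)\le C\|z\|_\infty$ for every $y$.

**Filters:** Let $l\ge0$ and $2^{l+2}\le n,n'\le N$, with $n,n'$ powers of two. To apply the multiplier $\varphi_l$ or $\chi_l$ from the $n$-grid to the $n'$-grid, we first evaluate $S_{\varphi,2^l}$ or $S_{\chi,2^l}$ on the grid of $2^{l+2}$ points. We then evaluate $S_{\varphi,2^{l+1}}$ of the result on the $n'$-grid. The second step reproduces all frequencies $|\nu|\le2^l$. By Lemma 2 and (7), such a filter has cost $O(p(n+n'))$, norm at most $C$, and error at most $Cu$. This holds in both $\|\cdot\|_{av}$ and $\|\cdot\|_\infty$, whatever the ratio of the grid sizes.

### 2.4 Multilevel Scheme

**Scale Partitioning:** We build a binary tree of intervals with integer endpoints and root $[0,\ell]$. Pieces of lengths $1,2,4,\dots$ are split off one after another from the right end, the last possibly shorter. Each piece is then bisected, as evenly as possible, down to unit intervals. The leaf $[b-1,b]$ has depth at most $1+2\log_2(\ell-b+1)$. Hence the height is $h=O(\log\log N)$.

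The node $V=[a,b]$ applies $T_V$ on a grid of $2^{b+3}$ points. At a leaf this is the filter $\chi_b$. For $V$ other than the root, let $R_V$ be the multiplier $\varphi_{b+1}-\varphi_{a-1}$, acting from the parent's grid to the grid of $V$. It is a difference of two filters, since $\varphi_{-1}=\varphi_0$ on the integers.

In this subsection operator norms and adjoints refer to $\|\cdot\|_{av}$, so $R_V^*$ is the same multiplier acting in the opposite direction. Its symbol has values in $[0,1]$ and equals 1 on the support of $T_V$. It vanishes unless

$$2^{a-2}<|\nu|<2^{b+1}.\tag{8}$$

An internal node uses the exact identity

$$T_V=\sum_{U\text{ child of }V}R_U^*\,T_U\,R_U.\tag{9}$$

**Error Propagation:** Fix the perturbations $\delta$, and let $\widetilde T_V$ be the computed operator. At a leaf put $\Delta_V=\widetilde T_V-T_V$. At an internal node put

$$\Delta_V=\widetilde T_V-\sum_{U\text{ child of }V}R_U^*\widetilde T_UR_U.$$

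The filter bounds give $\|\Delta_V\|\le Cu$, provided that $\|\widetilde T_U\|\le2$ for the children of $V$. Unrolling (9),

$$\widetilde T_V-T_V=\sum_U\Pi_U^*\Delta_U\Pi_U.\tag{10}$$

Here $U$ runs over $V$ and its descendants, $\Pi_V=I$, and $\Pi_U$ is the product of the exact operators $R$ on the path from $V$ to $U$.

Intervals at one depth have disjoint interiors. By (8), a given frequency is passed by at most four of them. So $\sum\Pi_U^*\Pi_U\le4I$ over the nodes of one depth, and by Cauchy–Schwarz their part of (10) has norm at most $4\max\|\Delta_U\|$. Induction from the leaves now gives

$$\|\widetilde T_V-T_V\|\le Cu(h+1).\tag{11}$$

The right side is at most 1 when $c$ is small. Thus $\|\widetilde T_V\|\le2$, as the induction requires.

### 2.5 Complexity and Total Error

**Forward Problem:** The work done at the node $[a,b]$ is $O(p2^b)$. Every node with right end $b$ lies on the path to the leaf $[b-1,b]$. So the tree costs

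$$O\Big(p\sum_{b\le\ell}2^b\log(\ell-b+2)\Big)=O(pN).$$

We evaluate its output at the targets with $S_{\varphi,N/4}$. The first term of (5) is $S_{\omega,N}f(y_j)$, and $c_0$ is found by Lemma 1. These steps cost $O(N+pM)$.

Let $D$ be the largest number of targets in a cell $[x_k,x_{k+1})$, so that $M\le DN$. Lemmas 1 and 2, with (7) and (11), bound the Euclidean error in (5) by $Cu\sqrt D\,(h+1)\|f\|$.

If $x_*$ is the center of a fullest cell, the function $N^{-1}\sum_{\nu=0}^{N-1}e^{i\nu(x-x_*)}$ has samples of norm 1 and modulus at least $2/\pi$ on that cell. Hence $\sqrt D\le\frac\pi2\|K\|$, which proves (a).

**Inverse Problem:** For the targets in (b), Taylor expansion gives

$$(Kf)_j=e^{i\pi\theta_j}\sum_{q\ge0}\frac{(i\pi\theta_j)^q}{q!}\sum_{\nu=0}^{N-1}\Big(\frac{2\nu}N-1\Big)^qc_\nu e^{i\nu x_j}.$$

By Parseval's identity $K=\Lambda(I+E)$, where $\Lambda=\operatorname{diag}(e^{i\pi\theta_j})$ and $\|E\|\le e^{\pi/5}-1<0.9$. So $\|K\|\le2$, and $f=K^{-1}g$ satisfies $\|f\|\le10\|g\|$.

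Start from $z^{(0)}=0$ and iterate $z^{(i+1)}=z^{(i)}+\Lambda^{-1}(g-Kz^{(i)})$, using (a). A step has error at most $\gamma(\|z^{(i)}\|+\|g\|)$, where $\gamma=Cu\log\log N\le0.05$. Therefore

$$\|z^{(i+1)}-f\|\le0.95\,\|z^{(i)}-f\|+11\gamma\|g\|.$$

After $O(p)$ steps the error is $O(\gamma)\|g\|$, which proves (b).

**Maximum Norm:** Put $\ell'=\ell-\lceil\log_2\ell\rceil$ and write $T_{[0,\ell]}=T_{[\ell',\ell]}+\sum_{b=1}^{\ell'}\chi_b$.

For the first term use the above construction with root $[\ell',\ell]$. It costs $O(pN)$ and has height $h'\le1+2\log_2(\ell-\ell')$. Each filter has norm at most $C$ and error at most $Cu$, so the error is at most $uC^{h'+1}=O(u\ell)$.

For the second term, pass with $\varphi_{\ell'+1}$ to the grid of $2^{\ell'+3}\le N/\ell$ points. Apply each $\chi_b$ there separately, add the results pointwise by Lemma 1, and return with $\varphi_{\ell'+1}$. This costs $O(pN)$ and has error $O(u\ell)$.

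Since $\|T_{[0,\ell]}\|_\infty\le C\ell$, the final evaluation of (5) also has error $O(u\ell)$. This proves (c) and completes the proof of Theorem 2. ∎

## 3 Error analysis of arbitrary algorithms

Consider any linear algorithm with error $\epsilon$ for $B$, and put $A=A(0)$. Multiplying the terms whose operand is an input by $1\pm u$ multiplies all results by $1\pm u$. So $E_\pm=(1\pm u)A-B$ have norm at most $\epsilon$. Since $E_+-E_-=2uA$ and $(1-u)E_+-(1+u)E_-=2uB$,

$$\epsilon\ge u\|A\|,\qquad\epsilon\ge u\|B\|.\tag{12}$$

This holds in any operator norm. By (1), $\sum_k|K_{jk}|\ge c|s_j|\log N$, so Theorem 2(c) is optimal whenever $\max_j|s_j|$ is bounded below. In the 2-norm, $\|K\|$ is bounded on perturbed grids and a different argument is needed.

### 3.1 An almost additive map

Let $H$ be a finite-dimensional complex Hilbert space, with inner product linear in the first argument. Let $|\cdot|_0$ and $|\cdot|_1$ be two further norms on $H$, dual to each other under this inner product. The next lemma is a finite version of the construction of Jawerth, Rochberg & Weiss [7]. We give a proof with constants.

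**Lemma 3.** *For each integer $m\ge1$ there is a map $\Omega:H\to H$, commuting with multiplication by scalars, such that*

*(i) $\big\|\Omega(\sum_ra_r)-\sum_r\Omega(a_r)\big\|\le6\sum_r\|a_r\|$ for every finite sum;*

*(ii) $\|\Omega(a)-mY\|\le3\|a\|+|X|_0+2^{m+1}|Y|_1$ whenever $a=X+Y$;*

*(iii) $\|\Omega(a)\|\le2m\|a\|$.*

*Proof.* For $i=1,\dots,m$ define the mutually dual norms

$$J_i(d)=\max(2^{-i}|d|_0,\ 2^i|d|_1),\qquad\kappa_i(a)=\min_{a=X+Y}\big(2^{-i}|X|_0+2^i|Y|_1\big).$$

For $i\le j$ we have $|\langle d_i,d_j\rangle|\le|d_i|_0|d_j|_1\le2^{i-j}J_i(d_i)J_j(d_j)$. Since $\sum_{k\in\mathbb Z}2^{-|k|}=3$, it follows that

$$\Big\|\sum_id_i\Big\|^2\le3\sum_iJ_i(d_i)^2.\tag{13}$$

By duality choose $d_i$ with $J_i(d_i)=\kappa_i(a)$ and $\langle a,d_i\rangle=\kappa_i(a)^2$. Then $\sum\kappa_i(a)^2\le\|a\|\,\|\sum d_i\|$, and (13) gives

$$\sum_i\kappa_i(a)^2\le3\|a\|^2.\tag{14}$$

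Choose minimizers $a=X_i(a)+Y_i(a)$ for one vector on each complex line, and extend them by scaling. Set $\Omega(a)=\sum_{i=1}^mY_i(a)$.

For (i), let $a=\sum a_r$ and

$$d_i=Y_i(a)-\sum_rY_i(a_r)=\sum_rX_i(a_r)-X_i(a).$$

The two expressions show that $J_i(d_i)\le\kappa_i(a)+\sum_r\kappa_i(a_r)$. By (13), (14) and Minkowski's inequality, $\|\sum d_i\|\le3\|a\|+3\sum\|a_r\|\le6\sum\|a_r\|$.

For (ii), take $d_i=Y_i(a)-Y=X-X_i(a)$. Then $J_i(d_i)\le\kappa_i(a)+2^{-i}|X|_0+2^i|Y|_1$. We conclude in the same way, using $\sum4^{-i}\le1/3$ and $\sum4^i\le4^{m+1}/3$.

For (iii), expand $\|X_i+Y_i\|^2$ to obtain

$$\|Y_i\|^2\le\|a\|^2+2|X_i|_0|Y_i|_1\le\|a\|^2+\tfrac12\kappa_i(a)^2\le4\|a\|^2.\qquad∎$$

### 3.2 Commutator Bound

For an array $a=(a_k)$ of elements of $H$, put $\|a\|^2=\sum\|a_k\|^2$ and let $\Omega$ act entry by entry. Scalar matrices act on such arrays with unchanged operator norm.

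**Lemma 4.** *If $mu\le1$ and some linear algorithm has error $\epsilon$ for $B$, then for every array $a$,*

$$\|\Omega(Ba)-B\,\Omega(a)\|\le24\,\frac\epsilon u\,\|a\|.$$

*Proof.* Run (2) exactly on the inputs $a_k$, obtaining $a_v\in H$ for each variable $v$. Attach arbitrary $h_j\in H$ to the outputs, and define backwards

$$b_v=\sum_{j:\ \text{output }j\text{ is }v}h_j+\sum_{e:\,t(e)=v}\overline{w_e}\,b_{v(e)}.\tag{15}$$

At the inputs this gives the array $A^*h$.

For $\xi,\xi'\in H$ form the scalar vectors $f_k=\langle a_k,\xi\rangle$ and $\zeta_j=\langle h_j,\xi'\rangle$. By (3), the polynomial $\sigma\mapsto\langle(A(\sigma\delta)-B)f,\zeta\rangle$ is bounded by $\epsilon\|f\|\|\zeta\|$ for $|\sigma|\le1$. By Cauchy's estimate so is its derivative at 0, which equals

$$\sum_e\delta_ew_e\,\langle a_{t(e)},\xi\rangle\,\overline{\langle b_{v(e)},\xi'\rangle}.$$

Choosing $|\delta_e|=u$ with suitable phases, we obtain for all $\xi,\xi'$

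$$u\sum_e|w_e|\,|\langle a_{t(e)},\xi\rangle|\,|\langle b_{v(e)},\xi'\rangle|\le\epsilon\|f\|\|\zeta\|.$$

Average over independent standard complex Gaussian $\xi,\xi'$. We have $\mathbb E|\langle d,\xi\rangle|=\frac{\sqrt\pi}2\|d\|$ for $d\in H$, while $\mathbb E\|f\|\le\|a\|$ and $\mathbb E\|\zeta\|\le\|h\|$. Hence

$$\sum_e|w_e|\,\|a_{t(e)}\|\,\|b_{v(e)}\|\le\frac4\pi\,\frac\epsilon u\,\|a\|\|h\|.\tag{16}$$

Next, by (15), the following sum over all assignments telescopes:

$$\sum_v\Big\langle\Omega(a_v)-\sum_{e:\,v(e)=v}w_e\Omega(a_{t(e)}),\ b_v\Big\rangle=\langle\Omega(Aa)-A\Omega(a),\,h\rangle.$$

By Lemma 3(i), its modulus is at most six times the left side of (16). Since $h$ is arbitrary,

$$\|\Omega(Aa)-A\Omega(a)\|\le8\,\frac\epsilon u\,\|a\|.$$

It remains to replace $A$ by $B$. We have $\|B-A\|\le\epsilon$. Apply Lemma 3(i) and (iii) to $Ba=Aa+(B-A)a$ and use (12):

$$\|\Omega(Ba)-\Omega(Aa)\|\le\Big(6\frac\epsilon u+(6+2m)\epsilon\Big)\|a\|.$$

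Also $\|(B-A)\Omega(a)\|\le2m\epsilon\|a\|$. Adding the three bounds proves the lemma, because $(6+4m)u\le10$. ∎

### 3.3 The Threshold

We apply Lemma 4 to a test function whose energy is spread evenly over the octaves of distance from the band edges. Let $H$ have coordinates indexed by $0<|\nu|<N$, and let $\lambda=\sum_{\nu=1}^{N-1}1/\nu\ge\ln N$. Define the unit vectors

$$P(x)=\Big(\frac{e^{i\nu x}}{\sqrt{2\lambda|\nu|}}\Big)_\nu,\qquad Q(x)=\Big(\frac{\operatorname{sgn}(\nu)\,e^{i\nu x}}{\sqrt{2\lambda|\nu|}}\Big)_\nu.$$

The $P(x)$ span $H$, so $|Y|_1=\max_x|\langle Y,P(x)\rangle|$ is a norm. Let $|\cdot|_0$ be its dual. The partial sums of $\sum\nu^{-1}\sin\nu t$ are bounded in modulus by $\int_0^\pi t^{-1}\sin t\,dt<2$ [13]. Consequently

$$|P(y)|_0\le1,\qquad|Q(y)|_1=\frac1\lambda\max_t\Big|\sum_{\nu=1}^{N-1}\frac{\sin\nu t}\nu\Big|\le\frac2\lambda.\tag{17}$$

With $s(y)=(1-e^{iNy})/2$, put

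$$\Phi(y)=(1-s(y))P(y)+s(y)Q(y).$$

For $\nu>0$ its coordinates are those of $P(y)$. For $\nu<0$ they are those of $e^{iNy}P(y)$. Thus $\|\Phi(y)\|=1$, and every coordinate has its frequency in $\{1,\dots,N-1\}$. Taking $a_k=\Phi(x_k)=P(x_k)$, we therefore have $(Ka)_j=\Phi(y_j)$ and $\|a\|=\sqrt N$.

Let $m=\lceil\log_2\ln N\rceil$, so that $2^{m+1}\le4\lambda$. Both $|s|$ and $|1-s|$ are at most 1. Lemma 3(ii) and (17) give

$$\|\Omega(a_k)\|\le4,\qquad\|\Omega(\Phi(y_j))-ms_jQ(y_j)\|\le12.$$

Since $K$ preserves constants, $\sqrt M\le\|K\|\sqrt N$. Hence

$$\|\Omega(Ka)-K\Omega(a)\|\ge m\eta\sqrt N-12\sqrt M-4\|K\|\sqrt N\ge(m\eta-16\|K\|)\sqrt N.\tag{18}$$

For an algorithm with error $\epsilon$ for $K$, Lemma 4 and (12) now yield

$$m\eta\le24\,\epsilon/u+16\|K\|\le40\,\epsilon/u.$$

For an algorithm with error $\epsilon$ for $K^{-1}$, use the array $a'=Ka$, which also has norm $\sqrt N$. We have

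$$K\big[\Omega(K^{-1}a')-K^{-1}\Omega(a')\big]=K\Omega(a)-\Omega(Ka).$$

So (18) and Lemma 4 give $m\eta/\|K\|\le24\,\epsilon/u+16$. By (12), $\epsilon/u\ge\|K^{-1}\|\ge1$, and the right side is again at most $40\,\epsilon/u$. This proves Theorem 1. ∎

### 3.4 Comparison with the usual methods

Take the targets of Theorem 2(b), with $\eta$ bounded below. In the model (3), each of the usual methods has an error of order at least $u\log N$.

- For direct summation we can align the phases of all $\delta_{jk}K_{jk}$. The input $f\equiv1$ then shows an error of at least $cu\eta\log N$.
- For methods based on the radix-2 FFT, multiplying each stage by $1+u$ multiplies the result by $(1+u)^{\log_2N}$.
- For the FMM with $l_{\max}\sim\log_2N$ levels, multiply each upward translation by $1+u$. This multiplies the blocks that interact at level 3 by $(1+u)^{l_{\max}-3}$, and one of these blocks has norm at least $c\eta$.

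## 4 Conclusions

For linear algorithms in the model (3), with $u\log^2N$ small, we found the order of the machine precision threshold of band-limited interpolation on the perturbed grids described above. It is $u\log\log N$ in the 2-norm, for both the forward and the inverse problem. For the forward problem in the maximum norm it is $u\log N$.

Some growth with $N$ is therefore unavoidable in this model, but in the 2-norm it is exponentially slower than that of the usual methods. The linear cost reported in [2] survives at the optimal accuracy, since the forward algorithm uses $O(\log u^{-1})$ operations per point.

These results are asymptotic. We treat the targets as exact, do not count the precomputation of weights, and make no claim of practical speed. For strongly clustered targets, (12) and Theorem 2(a) determine the forward 2-norm threshold only within a factor $O(\log\log N)$.
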